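# The Least Critical Time of an Elastic Rod under Finite-Dimensional Distributed Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal motions of a thin inhomogeneous rod with free ends are considered. The inputs are finitely many lumped forces and normal forces that are constant on non-overlapping segments, with arbitrary lengths and gaps. The critical time is the time after which the reachable set stops growing. With the travel times between the actuators fixed, we find its infimum $T_*$ over all rods in which every vibration mode can be excited. It is given by an explicit quickest-flow formula. No rod with bounded, uniformly positive, measurable coefficients is exactly controllable in a shorter time. For each $\varepsilon>0$, almost every sufficiently finely layered rod has critical time at most $T_*+\varepsilon$, and is exactly controllable in that time if a force acts at an end. An example shows that approximate controllability is not subject to the bound $T_*$.

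## 1. Introduction

A vibrating rod driven by finitely many inputs cannot be brought to an arbitrary state faster than in a certain critical time, even by unbounded forces. Kostin and Gavrikov [1, 2] found this time for a uniform rod with forces at both ends and $N\ge2$ equal piezoelectric elements placed without gaps. It equals $2\ell/N$, where $\ell$ is the time a wave needs to cross the rod. Among the problems left open in [1] are inhomogeneous rods, the absence of boundary forces, and elements that are switched off or spaced apart. Periodically placed elements were subsequently studied in [3].

For uniform strings, such questions depend on the arithmetic of the actuator positions [4, 5]. Horváth [6] reduced the minimal time for two interior forces to the ranks of sparse matrices. Ammari and Sini [7] described the reachable sets for point sources on an infinite string. On general networks, computing the optimal time is listed as open in [8]. For difference equations, which include layered rods, the reachable set is known to stop growing after an explicit time that need not be sharp [9]. For boundary control of hyperbolic systems, an optimal time valid for generic couplings was obtained in [10].

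In this paper the material is treated as a design variable. We ask how fast a given layout of actuators can be, and which rods are that fast. The layout may contain non-overlapping elements of any lengths, gaps and lumped forces. The answer is a number $T_*$ computed from disjoint paths along the rod.

First, $T_*$ is a lower bound for the critical time of every rod whose vibration modes can all be excited. Second, almost every rod composed of sufficiently thin uniform layers has critical time as close to $T_*$ as desired. The layers may differ arbitrarily little from one another. For the layout of [1] we get $T_*=2\ell/(N+1)$, so the uniform rod is not optimal. With two elements, arbitrarily small steps of the cross section shorten the critical time by almost one third.

The formula for $T_*$ has the form of the feasibility criterion for flows over time [11, 12]. The lower bound comes from counting the zeros of a determinant of Laplace transforms. The upper bound uses a rank computation in the spirit of structured systems [13], where controllability indices are known to be delicate [14]. We also borrow layers of equal travel time [15], the classical quarter-wave transformer, and the counting of dimensions on large boxes in a group [16].

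Sect. 2 states the problem and defines $T_*$. The lower bound is proved in Sect. 3. Layered rods are analyzed in Sect. 4. Sect. 5 contains the main theorem and examples, and Sect. 6 gives conclusions.

## 2. Statement of the Control Problem

### 2.1. Equations of motion and control inputs

The displacement $v$ obeys $\rho v_{tt}=(\kappa v_x+f)_x$. The density $\rho$ and the stiffness $\kappa$ are measurable, bounded and bounded away from zero. We use the travel time $y=\int\sqrt{\rho/\kappa}\,dx\in[0,\ell]$ as the coordinate, and call $Z=\sqrt{\rho\kappa}$ the impedance. All lengths below are measured in $y$.

The *nodes* $0=y_0<y_1<\dots<y_N=\ell$ divide the rod into closed *cells*. There are $m\ge1$ inputs, described by distinct functionals $b_1,\dots,b_m$ of two kinds:

- a lumped force at a node, $b_j(\varphi)=\varphi(y_k)$;
- a control element occupying a cell, $b_j(\varphi)=\varphi(y_{k-1})-\varphi(y_k)$.

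An input *acts at* the nodes occurring in $b_j$. We write $b_j(\varphi)=\sum_kB_{kj}\varphi(y_k)$. The nodes and the inputs form the *layout*. The ends are free, so the motion satisfies
$$\int_0^\ell Z\,(v_{tt}\varphi+v_y\varphi')\,dy=\sum_{j=1}^m f_j(t)\,b_j(\varphi),\qquad \varphi\in H^1(0,\ell).\tag{1}$$
Changing the area of the cross section multiplies $\rho$ and $\kappa$ by the same factor. It changes $Z$ and preserves the layout.

### 2.2. Critical time

The states $(v,v_t)$ of finite energy form the space $\mathcal H=(H^1/\text{constants})\times L^2$. Let $\mathcal R(T)\subset\mathcal H$ consist of those reachable from rest in time $T$ with $f_j\in L^2(0,T)$. Put
$$\mathcal R(\infty)=\bigcup_{T>0}\mathcal R(T),\qquad T_c(Z)=\inf\{T:\ \mathcal R(T)=\mathcal R(\infty)\}.$$

The rod is *exactly controllable* in time $T$ if $\mathcal R(T)=\mathcal H$. The additive constant in $v$ can then be prescribed in any longer time. Indeed, if $f$ produces a rigid motion of unit velocity, then $f(t)-f(t-\varepsilon)$ produces a translation by $\varepsilon$.

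A *mode* is a nonzero solution of $-(Z\psi')'=\omega^2Z\psi$, $\omega>0$, with $Z\psi'=0$ at the ends. It is *hidden* if $b_j(\psi)=0$ for all $j$. An exactly controllable rod has no hidden modes, and neither does a rod with a force at an end.

**Problem 1.** *Given a layout, find the infimum of $T_c(Z)$ over all impedances without hidden modes, and determine which rods approach it.*

### 2.3. Linkages

Let $U$ be a nonempty union of cells, of length $|U|$. A *linkage* $\mathcal L$ to $U$ consists of $q=q(\mathcal L)\ge1$ distinct inputs and $q$ pairwise disjoint closed segments, one for each input. Each segment starts at a node where its input acts, ends at a node of $U$, and meets $U$ only there. A segment may be a single point. Denote the total length of the segments by $|\mathcal L|$, and define
$$\boxed{\,T_*=2\,\max_U\ \min_{\mathcal L}\ \frac{|U|+|\mathcal L|}{q(\mathcal L)}\,}\tag{2}$$
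Informally, $U$ stores waves of total duration $2|U|$. They are supplied through $q$ channels, each of which loses twice its own length in time.

## 3. Lower Bound for an Arbitrary Rod

We use two classical facts.

**(W)** On an interval of length $a$, with Dirichlet or free conditions at each end, the eigenfrequencies satisfy $\omega_n\sim\pi n/a$. This holds for measurable coefficients [17].

**(T)** Let $D\not\equiv0$ be the Laplace transform of an integrable function whose support has convex hull $[\alpha,\beta]$. Then $D$ has $(\beta-\alpha)r/\pi+o(r)$ zeros in $|s|\le r$. Moreover, the upper limits of $s^{-1}\log|D(s)|$ and $s^{-1}\log|D(-s)|$ as $s\to+\infty$ are $-\alpha$ and $\beta$ [18].

**Theorem 1.** *If the rod has no hidden modes, then $T_c(Z)\ge T_*$. In particular, no rod is exactly controllable in a time $T<T_*$.*

*Proof.* Suppose $\mathcal R(T)=\mathcal R(\infty)$. Fix $T'>T$ and a nonempty union of cells $U$. We construct a linkage with $qT'\ge2(|U|+|\mathcal L|)$.

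*Step I. Motions from rest to rest.* Let $\varepsilon=(T'-T)/2$ and take a nonzero $\phi\ge0$ in $C_c^\infty(0,\varepsilon)$. Apply $\phi$ to the $j$th input. The state at time $\varepsilon+T$ belongs to $\mathcal R(\infty)=\mathcal R(T)$, so a control supported in $[\varepsilon,\varepsilon+T]$ cancels it.

The Laplace transforms of these $m$ controls form a matrix $\hat\phi(s)I+O(e^{-\varepsilon s})$, which is invertible for large real $s$. After convolution with $\phi$, we have $m$ smooth controls supported in $[0,T']$, each returning the rod to rest. Their matrix of transforms $F(s)$ is still invertible for large $s$.

For each such motion, the transform $V(s,\cdot)$ of $v_t$ is entire in $s$ and satisfies
$$\int_0^\ell Z\,(s^2V\varphi+V'\varphi')\,dy=s\sum_j\hat f_j(s)\,b_j(\varphi).\tag{3}$$

*Step II. A separating set.* Form a directed graph with arcs from each input to the nodes where it acts, and arcs in both directions between adjacent nodes. Fix a linkage $\mathcal L_0$ to $U$ with the largest possible $q$. By Menger's theorem, some set of $q$ vertices meets every path from an input to a node of $U$. Let $\Sigma_1$ be its nodes and $\Sigma_2$ its inputs. Each path of $\mathcal L_0$ contains exactly one of these vertices.

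Let $\mathcal O$ be the union of the components of $[0,\ell]\setminus\Sigma_1$ that meet $U$. Every input acting at a node of $\mathcal O$ belongs to $\Sigma_2$.

Let $J$ be a set of $|\Sigma_1|$ inputs outside $\Sigma_2$. A *$J$-family* is a collection of disjoint segments joining these inputs one-to-one to the nodes of $\Sigma_1$. Let $d_J$ be the least total length of a $J$-family, with $d_J=\infty$ if there is none. Put $d=\min_Jd_J$. The initial parts of the paths of $\mathcal L_0$ show that $d<\infty$.

Take a family of length $d$. Its segments avoid $\mathcal O$, and can meet $U$ only at their last points. Prolong them by the parts of $\mathcal L_0$ that follow the nodes of $\Sigma_1$, and add the paths of $\mathcal L_0$ that start in $\Sigma_2$. Up to endpoints, the added parts lie in $\mathcal O\setminus U$. We obtain a linkage $\mathcal L$ with $q$ segments and
$$|U|+|\mathcal L|\le|\mathcal O|+d.\tag{4}$$

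*Step III. Delays.* For real $s\ne0$, equation (3) reads $\Lambda(s)(V(y_k))_k=sB\hat f$, where the dynamic stiffness matrix $\Lambda$ is tridiagonal and even in $s$. A cell of length $a$ contributes the block
$$\frac1S\begin{pmatrix}C_1&-1\\-1&C_2\end{pmatrix}.$$
Here $S,C_1,C_2$ are the characteristic functions of the cell with Dirichlet or mixed conditions. They are entire of order at most $1/2$ in $s^2$. Hence each is a positive multiple of a product $\prod(1+s^2/\omega_n^2)$, and equals $e^{a|s|+o(s)}$ by (W). Thus the diagonal entries of $\Lambda$, as well as $\det\Lambda$, are $e^{o(s)}$. The off-diagonal entry of the cell is $-e^{-a|s|+o(s)}$.

Let $G(s)$ be the $q\times m$ matrix that maps $\hat f$ to the $q$ signals
$$V(s,y)\quad(y\in\Sigma_1),\qquad \hat f_j(s)\quad(j\in\Sigma_2).\tag{5}$$
A maximal minor of $G$ vanishes unless its set of columns has the form $J\cup\Sigma_2$. In that case Cramer's rule gives the value $\pm s^{|\Sigma_1|}\det\Lambda_J/\det\Lambda$. Here $\Lambda_J$ is $\Lambda$ with the columns $\Sigma_1$ replaced by the columns $J$ of $B$.

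A nonzero term in the expansion of $\det\Lambda_J$ consists of a $J$-family and a permutation of the remaining nodes that fixes them or exchanges neighbors. If $J$-families exist, the shortest one is unique. Indeed, disjoint segments occur along the rod in the same order as their last nodes and as the centers of their inputs. The pairing is therefore forced, and each segment of a shortest family starts at the nearer node of its input. One term dominates, and the minor has modulus $e^{-d_J|s|+o(s)}$.

In particular, $G(s)$ has rank $q$ for large $s$. We can therefore choose $q$ of the motions from Step I so that the determinant $D(s)$ of their signals (5) is not identically zero. It is the Laplace transform of a smooth function with compact support. The Cauchy–Binet formula gives, as $s\to+\infty$,
$$|D(s)|\le e^{-ds+o(s)},\qquad |D(-s)|\le e^{(qT'-d)s+o(s)}.$$
By (T), this support lies in $[d,\,qT'-d]$.

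*Step IV. Zeros.* Consider the eigenvalue problem on $\mathcal O$, with Dirichlet conditions on $\Sigma_1$ and free conditions at the other endpoints. Let $\psi$ be an eigenfunction of frequency $\omega>0$, extended by zero. Setting $\varphi=\psi$ and $s=\pm\mathrm i\omega$ in (3) gives
$$\sum_{y\in\Sigma_1}[Z\psi'](y)\,V(s,y)+s\sum_{j\in\Sigma_2}b_j(\psi)\hat f_j(s)=0,$$
where the brackets denote jumps.

If all coefficients of this relation vanished, $\psi$ would be a hidden mode of the whole rod. So linearly independent eigenfunctions give independent relations among the signals (5). Hence $D$ vanishes at $\pm\mathrm i\omega$ to an order at least equal to the multiplicity of $\omega$.

By (W), $D$ has at least $2|\mathcal O|r/\pi+o(r)$ zeros in $|s|\le r$. Then (T) yields $qT'-2d\ge2|\mathcal O|$, and (4) completes the proof. ∎

## 4. Solution to the Direct Dynamic Problem for a Layered Rod

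### 4.1. Representation of the solution in d'Alembert's form

A *laminate* is a rod whose impedance is constant on each layer of a partition $0<\xi_1<\dots<\xi_p<\ell$. We call the partition *irrational* if $\xi_1,\dots,\xi_p$ are linearly independent over $\mathbb Q$ modulo the rational span of the nodes. Almost every partition is irrational.

Exponential polynomials $\sum c_\gamma e^{\gamma s}$ with real exponents $\gamma$ form an integral domain. They act on functions of time by $e^{\gamma s}g(t)=g(t+\gamma)$. By d'Alembert's formula, in a free motion the pair $(v_t,Zv_y)$ is carried across a uniform piece of length $a$ by the matrix $K(e^{as},Z)$, where
$$K(z,Z)=\frac12\begin{pmatrix}z+z^{-1}&(z-z^{-1})/Z\\ Z(z-z^{-1})&z+z^{-1}\end{pmatrix}.$$

For a free motion of finite energy, put $g=v_t(\cdot,0)\in L^2_{\rm loc}(\mathbb R)$. Starting from the pair $(g,0)$ and multiplying these matrices, we obtain
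$$0=Zv_y(\cdot,\ell)=P_0\,g,\qquad o_j:=b_j(v_t)=P_j\,g\quad(1\le j\le m).$$
The $P_j$ are exponential polynomials with exponents in $[-\ell,\ell]$. Their coefficients are Laurent polynomials in the impedances. The coefficient of $z$ in $K$ has positive entries, so the exponent $\ell$ does occur in $P_0$.

**Lemma 1.** *Let $W$ be an $m\times m$ matrix of exponential polynomials, with all exponents in one interval of length $T$. Suppose that $\det W\ne0$ and that each entry of $W(P_1,\dots,P_m)^{\mathsf T}$ is a multiple of $P_0$. Then $\mathcal R(T)=\mathcal R(\infty)$. If a force acts at an end, then $\mathcal R(T)=\mathcal H$.*

*Proof.* We may assume that the interval is $[0,T]$. Every free motion satisfies $Wo=0$. Let $o_+$ equal $o$ for $t>0$ and zero for $t<0$. The function $Wo_+$ vanishes outside $[-T,0]$, and on this interval it involves only the values of $o$ on $[0,T]$. Multiplying by the adjugate of $W$ gives
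$$\|(\det W)\,o_+\|_{L^2(\mathbb R)}\le C\|o\|_{L^2(0,T)}.$$
Up to a nonzero monomial factor, $\det W$ is the identity plus finitely many strict delays. Solving by steps, we get $\|o\|_{L^2(0,T_1)}\le C_{T_1}\|o\|_{L^2(0,T)}$ for every $T_1$.

The adjoint of the control-to-state map sends a state to the outputs $o$ of a free motion, up to time reversal. Douglas' lemma [19] states that $\operatorname{Ran}A_1\subset\operatorname{Ran}A_2$ if and only if $\|A_1^*x\|\le C\|A_2^*x\|$ for all $x$. Hence $\mathcal R(T_1)\subset\mathcal R(T)$.

If a force acts at $y=0$, then $g$ is one of the outputs. By d'Alembert's formula, $\|g\|_{L^2(0,2\ell)}$ bounds the state at time $\ell$. Thus $\mathcal R(2\ell)=\mathcal H$. The other end is symmetric. ∎

**Lemma 2.** *Fix an irrational partition with an interface in every cell. For almost all impedances of the layers, no mode is hidden.*

*Proof.* Assume that no force acts at an end, since otherwise there is nothing to prove. The eigenfrequencies are simple. For the $n$th mode with $\psi_n(0)=1$, the number $b_1(\psi_n)$ is therefore analytic in the impedances. It suffices to find one choice of impedances for which all these numbers are nonzero.

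If $b_1$ is an element, choose an interface $\xi$ in its cell $[a,b]$. If $b_1$ is a force at $a$, choose an interface $\xi>a$. Let $Z=1$ to the left of $\xi$ and $Z=Z_+$ to the right. Since $\xi/\ell$ is irrational, every mode is proportional to
$$\psi=\cos\omega y\,\cos\omega(\ell-\xi)\quad(y\le\xi),\qquad \psi=\cos\omega\xi\,\cos\omega(\ell-y)\quad(y\ge\xi).$$
Its frequency satisfies
$$\sin\omega\xi\,\cos\omega(\ell-\xi)+Z_+\cos\omega\xi\,\sin\omega(\ell-\xi)=0.\tag{6}$$

The quantity $b_1(\psi)$ is a trigonometric sum in $\omega$ that does not involve $Z_+$. It is not identically zero: for an element, its two products have the different top frequencies $a+\ell-\xi$ and $\xi+\ell-b$. So it has countably many zeros. By the irrationality of $\xi/\ell$, each $\omega>0$ satisfies (6) for at most one $Z_+$. Only countably many values of $Z_+$ are excluded. ∎

### 4.2. Generic systems of polynomial constraints

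Consider a matrix $M(\zeta)$ whose entry $(i,j)$ is either prescribed to be zero, in which case $d_{ij}=-\infty$, or is an arbitrary real polynomial of degree at most $d_{ij}\ge0$. For integers $c_j\ge0$, let $\Delta(c,d)$ be the generic dimension of the space of polynomial solutions of
$$M(\zeta)x(\zeta)=0,\qquad \deg x_j<c_j.$$
The generic dimension is also the least one. For integer vectors $0\le\alpha\le c$, put
$$r_i(\alpha)=\max\big(\{0\}\cup\{\alpha_j+d_{ij}:\alpha_j>0\}\big),\qquad \Phi(\alpha)=\sum_j\alpha_j-\sum_ir_i(\alpha).$$

**Lemma 3.** $\Delta(c,d)=\mu(c,d):=\max_{0\le\alpha\le c}\Phi(\alpha)$.

*Proof.* The solutions with $\deg x_j<\alpha_j$ are described by $\sum\alpha_j$ unknowns and $\sum r_i(\alpha)$ equations. Hence $\Delta\ge\mu$.

We prove $\Delta\le\mu$ by induction on the sum of all $c_j$ and all finite $d_{ij}$. Delete the columns with $c_j=0$ and then the zero rows. If no columns remain, the claim is trivial. Let $J_i$ be the set of columns attaining $r_i(c)$. For a set $S$ of columns, let $\sigma(S)$ be the number of rows with $J_i\subset S$.

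*Case 1: $\sigma(S)\ge|S|$ for some nonempty $S$.* Take $S$ minimal. For every nonempty $S'\subset S$, at least $\sigma(S)-\sigma(S\setminus S')\ge|S'|$ of the sets $J_i\subset S$ meet $S'$. By Hall's theorem, the columns $j\in S$ can be matched to distinct rows $i$ with $j\in J_i\subset S$.

The top-degree equations of these rows form a square system for the top coefficients of $x_j$, $j\in S$. Its nonzero entries are independent parameters, so it is generically nonsingular. These coefficients therefore vanish, and
$$\Delta(c,d)=\Delta(c-\mathbf 1_S,d)\le\mu(c-\mathbf 1_S,d)\le\mu(c,d).$$

From now on $\sigma(S)<|S|$ for all nonempty $S$. In particular, $|J_i|\ge2$ for every row.

*Case 2: $c$ is the only maximizer of $\Phi$.* Lowering one $c_j$ by one decreases $\Delta$ by at most one and $\mu$ by at least one. The induction hypothesis applies.

*Case 3: there are other maximizers.* Let $\alpha$ be maximal, in the coordinatewise order, among the maximizers different from $c$. We claim that
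$$\alpha_j=0\quad\text{and}\quad d_{ij}>r_i(\alpha)\qquad\text{for some } i,j.\tag{7}$$
Otherwise $r_i(\alpha)\ge\alpha_j+d_{ij}$ for all $i,j$, so that $r_i(c)-r_i(\alpha)\le\min_{j\in J_i}(c_j-\alpha_j)$. With $S_t=\{j:c_j-\alpha_j\ge t\}$, this gives the contradiction
$$\Phi(c)-\Phi(\alpha)\ge\sum_{t\ge1}\big(|S_t|-\sigma(S_t)\big)>0.$$

For the pair in (7) we have $d_{ij}\ge1$. Lower this degree by one. This cannot decrease $\Delta$, so it suffices to show that $\mu$ does not increase.

If $\mu$ increased, some maximizer $\alpha'$ of the original $\Phi$ would have $\alpha'_j>0$, with $j$ the only column attaining $r_i(\alpha')$. For every row $l$,
$$r_l(\alpha\vee\alpha')=\max\{r_l(\alpha),r_l(\alpha')\},\qquad r_l(\alpha\wedge\alpha')\le\min\{r_l(\alpha),r_l(\alpha')\}.$$
Thus $\Phi$ is supermodular, and $\alpha\vee\alpha'$ is a maximizer. It is strictly larger than $\alpha$, so it equals $c$. Since $r_i(\alpha)<d_{ij}<r_i(\alpha')$, we get $J_i=\{j\}$. This contradicts $|J_i|\ge2$. ∎

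### 4.3. Mesh and solvability of the system of constraints

Let $h=\ell/(2n)$, and suppose that integers $0=\nu_0<\dots<\nu_N=n$ satisfy $|y_k-2\nu_kh|\le h$. We call $\nu=0,\dots,n$ *sites* and identify the node $y_k$ with the site $\nu_k$. Put
$$R=\lceil T_*/(4h)\rceil+2N.$$

**Lemma 4.** *There are a tridiagonal matrix $A$ of order $n+1$, with positive entries next to the diagonal, and an $m\times(n+1)$ matrix $C$ with the following properties. The entry $C_{j\nu_k}$ has the sign of $B_{kj}$, and all other entries of $C$ vanish. The rows of $C,CA,\dots,CA^{R-1}$ span $\mathbb R^{n+1}$.*

*Proof.* Consider the system
$$(\zeta I-A^{\mathsf T})x=C^{\mathsf T}u,\qquad\deg x_\nu<R-1,\quad\deg u_j<R.$$
By polynomial division, its solutions correspond to the vectors $u=\sum u_r\zeta^r$ with $\sum_r(CA^r)^{\mathsf T}u_r=0$. So the rows span exactly when the solution space has dimension $mR-(n+1)$. This condition is Zariski open, and we may ignore the signs.

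A generic system with this degree pattern takes the above form after its rows are rescaled. By Lemma 3, it suffices to prove that $\Phi\le mR-(n+1)$.

Denote the components of a test vector by $\alpha_\nu$ for sites and by $\eta_j\le R$ for inputs. Let $U_0=\{\nu:r_\nu=0\}$. On $U_0$ we have $\alpha_\nu=0$. Outside $U_0$ the number $e_\nu=r_\nu-\alpha_\nu-1$ is nonnegative. The required inequality becomes
$$|U_0|\le\sum_j(R-\eta_j)+\sum_{\nu\notin U_0}e_\nu.\tag{8}$$
We may assume $U_0\ne\emptyset$.

If the input $j$ acts at $\nu$, then $\eta_j\le r_\nu$. If $\nu\notin U_0$ and $\nu'$ is a neighbor of $\nu$, then $\alpha_\nu\le r_{\nu'}$, so $r_\nu\le r_{\nu'}+1+e_\nu$. Consequently, for any path from the input $j$ to $U_0$,
$$\eta_j\le\sum(1+e_\nu),\tag{9}$$
the sum being taken over the sites visited before $U_0$ is reached.

Let $U$ be the union of the cells that contain a site of $U_0$, endpoints included. By (2), there is a linkage to $U$ with $|U|+|\mathcal L|\le qT_*/2$. Prolong each of its segments inside an adjacent cell of $U$ until it first reaches $U_0$.

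No site outside $U_0$ is visited twice, since two paths entering a cell from opposite ends stop at $U_0$ before they can cross. Let $X$ be the set of visited sites outside $U_0$. A cell of length $a$ has at most $a/(2h)+1$ steps between sites, and $U$ has at most $N$ components. Therefore
$$|X|+|U_0|\le\frac{|U|+|\mathcal L|}{2h}+2N\le qR.$$
Summing (9) over the $q$ inputs of the linkage gives (8). ∎

We now realize this pair of matrices by a chain of layers. Given positive numbers $Z_1,\dots,Z_{2n}$ and $g_1,\dots,g_N$, multiply the column $(1,0)^{\mathsf T}$ successively by $K(z,Z_1),\dots,K(z,Z_{2n})$. After step $2\nu_{k-1}+1$, insert the *transformer* $\operatorname{diag}(g_k,1/g_k)$.

Let $p_0(z)$ be the final second component. For $j\ge1$, let $p_j(z)$ be the result of applying $b_j$ to the first components after the steps $2\nu_0,\dots,2\nu_N$.

**Lemma 5.** *The numbers $Z_i$ and $g_k$ can be chosen so that every Laurent polynomial with exponents in $[-2n,\,2n+4R)$ has the form $\sum_{j=0}^ma_jp_j$, where the $a_j$ are polynomials in $z$ of degree less than $4R$.*

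*Proof.* Take $A$ and $C$ from Lemma 4. The spanning property is preserved by $A\mapsto\alpha A+\beta I$ with $\alpha>0$, by positive diagonal changes of coordinates, and by rescaling the rows of $C$. We may thus assume that $A$ is symmetric, with extreme eigenvalues $0$ and $1$.

By strict interlacing, the leading principal minors of $A$ of orders up to $n$ are positive. The Cholesky factorization gives $A=YY^{\mathsf T}$, where $Y$ is an $(n+1)\times n$ bidiagonal matrix whose two diagonals are positive.

After interleaving the indices, $\begin{pmatrix}0&Y\\Y^{\mathsf T}&0\end{pmatrix}$ is an irreducible nonnegative tridiagonal matrix with zero diagonal and spectral radius one. Conjugation by its Perron vector gives a stochastic matrix $\Pi$ indexed by $0,\dots,2n$. The even block of $\Pi^2$ is diagonally similar to $A$, so we take this block as $A$ and transform $C$ accordingly.

Each cell carries at most one element. After rescaling the rows of $C$, we therefore have $C_{j\nu_k}=\gamma_kB_{kj}$ with $\gamma_k>0$ and $\gamma_0=1$.

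Define positive $Z_i$ by $Z_{i+1}/Z_i=\Pi_{i,i+1}/\Pi_{i,i-1}$, and first consider the chain without transformers. Let $w_0=1,w_1,\dots,w_{2n}$ be its first components and put $c=(z+z^{-1})/2$. Eliminating the second components gives
$$c\,(Z_i+Z_{i+1})\,w_i\equiv Z_iw_{i-1}+Z_{i+1}w_{i+1}\pmod{p_0},\qquad 0\le i\le 2n,$$
where $Z_0=Z_{2n+1}=0$. Hence $\Pi w\equiv cw$, and the vector $\tilde w=(w_{2\nu})_\nu$ satisfies $A\tilde w\equiv c^2\tilde w$.

Now insert the transformers with $g_k=\gamma_k/\gamma_{k-1}$, and divide each $Z_i$ by the square of the product of the $g_k$ that precede it. Since
$$\operatorname{diag}(\gamma,1/\gamma)\,K(z,Z)=K(z,Z/\gamma^2)\operatorname{diag}(\gamma,1/\gamma),$$
this multiplies the first component at the node $k$ by $\gamma_k$, and $p_0$ by a constant. Thus $(p_1,\dots,p_m)^{\mathsf T}=C\tilde w$.

The zeroth row of any polynomial in $A$ is a combination of the rows of $CA^r$, $r<R$. Apply this relation to $\tilde w$ and use $w_0=1$. Every polynomial in $c^2$ is then congruent to $\sum_{j\ge1}a_j(c^2)p_j$ with $\deg a_j<R$.

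The Laurent polynomials in $z$ are generated over $\mathbb C[c^2]$ by $1,z,z^2,z^3$. Hence each of them is congruent to $\sum_{j\ge1}a_jp_j$, where the exponents of the $a_j$ lie in $[-2R+2,\,2R+1]$. Multiplying by the unit $z^{2R-2}$, we may use the range $[0,4R)$ instead.

Finally, all $p_j$ have exponents in $[-2n,2n]$, and both extreme coefficients of $p_0$ are nonzero. For a Laurent polynomial as in the statement, the multiplier $a_0$ therefore also has exponents in $[0,4R)$. ∎

## 5. Optimal Design of the Rod

### 5.1. Critical time of almost every laminate

**Theorem 2.** *For every layout and every $\varepsilon>0$ there is $h_0>0$ with the following property. Fix any irrational partition into layers of length at most $h_0$. For almost all impedances of the layers, the laminate has no hidden modes, $\mathcal R(T_*+\varepsilon)=\mathcal R(\infty)$, and*
$$T_*\le T_c\le T_*+\varepsilon.$$
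*If a force acts at an end, these laminates are exactly controllable in time $T_*+\varepsilon$.*

*Proof.* By Theorem 1 and Lemmas 1 and 2, it suffices to construct the matrix $W$ of Lemma 1 with $T=T_*+\varepsilon$. We first obtain a rank estimate for one special choice of impedances and then transfer it to almost all choices.

*Step I. The mesh.* Put $\delta=\varepsilon/10$ and choose $\theta\in(0,1/4)$ with $4\theta(T_*+\varepsilon+2\ell)\le\delta$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $n$ such that, with $h=\ell/(2n)$ and suitable integers $\nu_k$,
$$\sum_k|y_k-2\nu_kh|\le\theta h.$$
Fix such an $n$, large enough that the $\nu_k$ increase strictly and
$$\tau:=4Rh\le T_*+\varepsilon/2.$$
Choose $h_0$ with $3(2n+2N)h_0\le\theta h$.

Given the partition, *mark* all nodes and the first interface to the right of each mesh point $ih$, $0<i<2n$. At each of the $N$ mesh points $(2\nu_{k-1}+1)h$, mark the next two interfaces as well. This gives a triple $\xi<\xi'<\xi''$ inside each cell. The distances from all marked points to their mesh points sum to at most $2\theta h$.

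*Step II. A special laminate.* Let the impedance jump only at marked interfaces. Between the marked interfaces belonging to $(i-1)h$ and to $ih$, use the value $Z_i$ of Lemma 5; the ends of the rod serve as interfaces for this purpose. In the $k$th triple use $g_k$ on $(\xi,\xi')$ and $1$ on $(\xi',\xi'')$.

Consecutive marked points belong to equal or adjacent mesh points. Write the corresponding factor $e^{as}$ as $z^re^{(a-rh)s}$, with $r=0$ or $r=1$ respectively, and regard $z$ as an indeterminate. Each $P_j$ becomes a Laurent polynomial $\tilde P_j(z)$, from which $P_j$ is recovered by setting $z=e^{hs}$. The coefficients of $\tilde P_j$ are exponential polynomials with exponents in $[-4\theta h,4\theta h]$.

Let $\Gamma$ be the additive group generated by $h$, the nodes and all interfaces. Since the partition is irrational and $h\in\mathbb Q\ell$, there is a character $\chi$ of $\Gamma$ equal to $\mathrm i$ at the middle points $\xi'$ of the triples and to $1$ at the other generators. The rule $e^{\gamma s}\mapsto\chi(\gamma)$ defines a ring homomorphism, also denoted by $\chi$.

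Under $\chi$, a piece with $r=1$ gives $K(z,Z_i)$. A piece with $r=0$ next to a node gives the identity. A triple gives the quarter-wave transformer
$$K(-\mathrm i,1)\,K(\mathrm i,g_k)=\operatorname{diag}(g_k,1/g_k).$$
Consequently $\chi(\tilde P_j)=p_j$.

*Step III. Cramer's rule.* Consider the map $(a_0,\dots,a_m)\mapsto\sum a_j\tilde P_j$ on polynomials in $z$ of degree less than $4R$. Its matrix has $4R+4n$ rows. By Lemma 5, it has a minor $D$ of that order with $\chi(D)\ne0$. In particular $D\ne0$.

All minors of this matrix have exponents of modulus at most $(4R+4n)\,4\theta h\le\delta$. Applying Cramer's rule and setting $z=e^{hs}$, we obtain
$$e^{rhs}D=\sum_{j=0}^ma_{rj}P_j,\qquad-2n\le r<2n+4R,\tag{10}$$
where the exponents of the $a_{rj}$ lie in $\Gamma\cap[-\delta,\ \tau-h+\delta]$.

*Step IV. Counting dimensions.* The group $\Gamma$ is free abelian of finite rank. Let $X$ be a large cube in some basis of $\Gamma$, and let $\eta>0$ be a small number outside the rational span of $\Gamma$. For an interval $I$, let $E(I)$ be the space of exponential polynomials with exponents in $(X+\eta\mathbb Z)\cap I$.

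We measure dimensions in units of $|X|/\eta$. Then $\dim E(I)$ differs from $|I|$ by at most $\eta$. Below, $o(1)$ denotes terms that are small when $\eta$ is small and $X$ is large. They do not depend on the impedances. Define
$$S_I(a_0,\dots,a_m)=\sum_{j=0}^ma_jP_j\quad\text{on }E(I)^{m+1},\qquad I=[-\delta,\tau+\delta],\quad I'=[-\delta,\tau+4\delta],$$
and define $S_{I'}$ in the same way.

Take $\gamma\in(X+\eta\mathbb Z)\cap[-\ell,\ell+\tau)$ and write $\gamma=rh+t$ with $0\le t<h$. Multiply (10) by $e^{ts}$. This shows that $e^{\gamma s}D\in\operatorname{Ran}S_I$, unless the $\Gamma$-component of $\gamma$ lies within a fixed distance of the boundary of $X$. The functions $e^{\gamma s}D$ are linearly independent. For the special laminate we thus have
$$\operatorname{rank}S_I\ge2\ell+\tau-o(1).\tag{11}$$

For fixed $X$ and $\eta$, the matrix of $S_I$ is finite, and its entries are Laurent polynomials in the impedances of all layers. Hence (11) holds for all impedances outside the zero set of a nonzero polynomial. For such impedances,
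$$\dim\ker S_I\le(m+1)(\tau+2\delta)-2\ell-\tau+o(1).$$
The range of $S_{I'}$ has exponents in $I'+[-\ell,\ell]$, with $\Gamma$-components within a fixed distance of $X$. Therefore
$$\dim\ker S_{I'}\ge m(\tau+5\delta)-2\ell-o(1).$$
Subtracting gives
$$\dim\ker S_{I'}-\dim\ker S_I\ge(3m-2)\delta-o(1).\tag{12}$$

*Step V. Independent relations.* Suppose that the vectors $(a_1,\dots,a_m)$ coming from $\ker S_{I'}$ have rank less than $m$ over the field of fractions. They then satisfy a common relation $\sum_{j\ge1}w_ja_j=0$, where the $w_j$ are exponential polynomials, not all zero. Choose $j_0$ so that $w_{j_0}$ has the largest top exponent.

If the $a_j$ with $j\ne0,j_0$ have no exponents in $I'\setminus I$, this relation shows that $a_{j_0}$ has none either. The same then holds for $a_0$, because $P_0$ has top exponent $\ell$. So the coefficients of $m-1$ of the $a_j$ on $I'\setminus I$ determine an element of $\ker S_{I'}$ modulo $\ker S_I$. The left side of (12) is therefore at most $3(m-1)\delta+o(1)$.

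Fix $X$ and $\eta$ so that the error terms total less than $\delta$. We have a contradiction with (12). Thus $\ker S_{I'}$ supplies $m$ independent rows of $W$. Their exponents lie in $I'$, and $|I'|=\tau+5\delta\le T_*+\varepsilon$. ∎

**Corollary.** *The infimum in Problem 1 equals $T_*$. Every continuous positive impedance is a uniform limit of laminates without hidden modes whose critical times tend to $T_*$.*

*Proof.* Approximate the impedance by a step function on a fine irrational partition. The impedances given by Theorem 2 for this partition are dense. Theorem 1 gives the lower bound. ∎

### 5.2. Examples of layouts

*Adjacent elements of arbitrary lengths, with a force at one or both ends.* All nodes of $U$ can be assigned distinct inputs by segments of zero length. The minimum in (2) is $|U|$ divided by the number of nodes of $U$. This ratio is largest on an interval, so
$$T_*=2\max_{0\le i<j\le N}\frac{y_j-y_i}{j-i+1}.\tag{13}$$
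For equal elements, $T_*=2\ell/(N+1)$.

*Adjacent elements without boundary forces.* Every proper subset of the nodes can still be assigned distinct inputs at zero length, and $q\le N$. Hence $T_*$ is the larger of (13) and $2\ell/N$. For equal elements, $T_*=2\ell/N$. The uniform rod has the hidden modes $\cos(2\pi kNy/\ell)$ in this case. A typical fine laminate has none, and its critical time is close to that of the uniform rod *with* boundary forces.

*Equally spaced elements without boundary forces.* Let $m$ equal elements be centered in $m$ equal periods, with gaps between them. Any $U$ is covered by the periods of the elements that it touches, and these elements form a linkage of zero length. The whole rod gives the reverse inequality. Thus $T_*=2\ell/m$, whatever the size of the gaps.

*Switched-off elements.* Take forces at both ends and one working element of length $a$, between passive cells of lengths $g$ and $g'$. Checking the seven sets $U$ gives
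$$T_*=\max\{\,g,\ g',\ a+\min(g,g'),\ 2\ell/3\,\}.$$
The third term comes from a linkage of positive length. So $T_*$ is not determined merely by counting actuators along intervals.

### 5.3. Approximate controllability

Theorem 1 concerns exact transfers, and this restriction is necessary. For the layout of [1] with $N\ge2$, approximate control can be faster than $T_*=2\ell/(N+1)$.

**Theorem 3.** *For $N$ equal adjacent elements and forces at both ends, there is a continuous positive impedance such that $\mathcal R(T)$ is dense in $\mathcal H$ for every $T>\ell/N$.*

*Proof.* Let the cells have unit length. Every increasing sequence $\pi^2n^2+\beta_n$ with $\sum\beta_n^2<\infty$ is the Dirichlet spectrum of $-d^2/dy^2+Q$ for some $Q\in L^2(0,1)$ symmetric about $1/2$ [20, Ch. 6]. On the $k$th cell choose $Q_k$ with eigenfrequencies
$$\omega_{kn}=\pi n+e^{-n}/k,\qquad n\ge1,$$
and put $\omega_{k,-n}=-\omega_{kn}$. The spectrum is positive, so $w''=Q_kw$ has a positive solution equal to $1$ at both ends of the cell. Set $Z=w^2$.

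A state orthogonal to $\mathcal R(T)$ gives a free motion whose velocity $u$ vanishes at all nodes for $0<t<T$. After mollifying in time and slightly decreasing $T>1$, we may assume that $u$ is smooth in $t$. On the $k$th cell, $wu$ solves the Dirichlet wave equation with potential $Q_k$. By the symmetry of $Q_k$, the fluxes $Zu_y$ at the left and right ends of the cell are
$$G_k^-(t)=\sum_{n\ne0}c_{kn}e^{\mathrm i\omega_{kn}t},\qquad G_k^+(t)=\sum_{n\ne0}(-1)^nc_{kn}e^{\mathrm i\omega_{kn}t},$$
with summable coefficients.

The flux is continuous at the nodes and vanishes at the ends of the rod. Let $t_k=k\bmod2$. The following sum telescopes:
$$\sum_{k=1}^N\big(G_k^+(t+t_k)-G_k^-(t+t_{k-1})\big)=0,\qquad0<t<T-1.$$
The coefficient of $e^{\mathrm i\omega_{kn}t}$ in it has modulus $|c_{kn}|\,|\exp(\mathrm ie^{-|n|}/k)-1|$. The second factor is nonzero and at most $e^{-|n|}$.

The sum is therefore an analytic almost periodic function, and it vanishes identically. All frequencies $\omega_{kn}$ are distinct, so all $c_{kn}$ vanish. Thus $u=0$, and the free ends force the strain to vanish too. ∎

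## 6. Conclusions and Outlook

For any layout of non-overlapping elements and lumped forces, formula (2) gives the infimum of the critical time over all rods with free ends and no hidden modes. Almost every sufficiently fine laminate comes within a prescribed distance of it, including laminates arbitrarily close to a given continuous rod. The uniform rod with equal elements is slower than typical layered rods near it.

The proof gives no estimate of the control cost, and we have not shown that the infimum is attained. Without a force at an end, Theorem 2 asserts that the reachable set stops growing, but not that it is the whole energy space. It would be useful to find the cost of the gain in time as a function of the contrast between the layers. Formula (2) also makes sense for networks of rods, where its validity remains to be studied.

## References

1. G. Kostin, A. Gavrikov, Optimal motions of an elastic structure under finite-dimensional distributed control, arXiv:2304.05765.
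2. G. Kostin, A. Gavrikov, Optimal control of longitudinal motions for an elastic rod with distributed forces, arXiv:2206.06139.
3. A. Gavrikov, G. Kostin, Optimization of longitudinal motions of an elastic rod using periodically distributed piezoelectric forces, *Izv. RAN. Teor. Sist. Upr.* (2023), no. 6, 93–109.
4. S. Avdonin, S. Ivanov, *Families of Exponentials*, Cambridge University Press, 1995.
5. S. Avdonin, M. Tucsnak, Simultaneous controllability in sharp time for two elastic strings, *ESAIM COCV* 6 (2001), 259–273.
6. M. Horváth, A rezgő húr irányítása, *Alkalmazott Matematikai Lapok* 33 (2016), 57–74.
7. K. Ammari, M. Sini, Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors, arXiv:2611.33568.
8. K. Ammari, A. Duca, R. Joly, K. Le Balc'h, The graph geometric control condition, arXiv:2503.18864.
9. Y. Chitour, S. Fueyo, G. Mazanti, M. Sigalotti, Hautus–Yamamoto criteria for approximate and exact controllability of linear difference delay equations, arXiv:2210.13590.
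10. J.-M. Coron, H.-M. Nguyen, Optimal time for the controllability of linear hyperbolic systems in one dimensional space, arXiv:1805.01144.
11. L. Ford, D. Fulkerson, Constructing maximal dynamic flows from static flows, *Oper. Res.* 6 (1958), 419–433.
12. B. Hoppe, É. Tardos, The quickest transshipment problem, *Math. Oper. Res.* 25 (2000), 36–62.
13. K. Murota, *Matrices and Matroids for Systems Analysis*, Springer, 2000.
14. Y. Han, R. Cheng, Y. Zhang, Minimum input design with a prescribed structural controllability index, arXiv:2612.34159.
15. P. Goupillaud, An approach to inverse filtering of near-surface layer effects from seismic records, *Geophysics* 26 (1961), 754–760.
16. G. Elek, The rank of finitely generated modules over group algebras, *Proc. Amer. Math. Soc.* 131 (2003), 3477–3485.
17. F. Atkinson, A. Mingarelli, Asymptotics of the number of zeros and of the eigenvalues of general weighted Sturm–Liouville problems, *J. Reine Angew. Math.* 375/376 (1987), 380–393.
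18. E. Titchmarsh, The zeros of certain integral functions, *Proc. London Math. Soc.* 25 (1926), 283–302.
19. R. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, *Proc. Amer. Math. Soc.* 17 (1966), 413–415.
20. J. Pöschel, E. Trubowitz, *Inverse Spectral Theory*, Academic Press, 1987.
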